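# Towards Testing Contractivity of Interventional Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a contractive drift implies about the stationary distributions of a stochastic differential equation (SDE) under shift interventions. For the two-layer drifts of Zweig et al. (2025), it does not imply a single mode. With hidden coordinates and an unknown noise level, its only implication is that the means respond monotonically to the shifts, so contractive networks can imitate any multi-well landscape. Further constraints appear when the rank or the noise level is known. At rank $r$, two separated clusters must leave a fraction $1/r$ of the mass outside them, and this is sharp up to a logarithmic factor. At a known noise level, three environments obey an inequality that holds at every rank and fails for a double well.

## 1 Introduction

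When measurement destroys the sample, as in single-cell sequencing, a dynamical system is often seen only through its stationary distribution. Separate clusters in such data are commonly read as separate stable states. Perturbation experiments seem to support this reading when they move mass from one cluster to another.

The identifiability theory of Zweig et al. (2025) concerns the opposite kind of system. Their nonlinear drift $A\sigma(Bx)-x$ is globally contractive, so it has one equilibrium under every shift. They regard this as their strongest assumption, and the caption of their Figure 1 says that it forces a unimodal stationary distribution. If so, a histogram would be enough to reject the model.

That claim is correct for linear drifts and for gradient drifts, whose stationary distributions are then log-concave. A two-layer drift is usually neither. This leads to our question:

> *What can the stationary distributions of an SDE under shift interventions reveal about whether its drift is contractive?*

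**Contributions.**

- We characterize exactly which families of interventional distributions contractive networks can approximate on their observed coordinates.
- We determine, up to a logarithmic factor, the rank needed to produce two well-separated clusters.
- We give a constraint, valid at every rank, that separates contractive networks from a double well when the noise level is known.

The last two results rest on an approximate Brunn–Minkowski inequality for non-reversible diffusions.

## 2 Setup

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $e_i$ for the standard basis vectors. The 1-Wasserstein distance is $d_W$, and relative entropy is $\mathrm{KL}$. The symbol $\lesssim$ hides an absolute constant. Logarithms are natural.

### 2.2 Contractive SDEs

A Lipschitz vector field $v$ on $\mathbb R^n$ is *$\kappa$-contractive*, for $\kappa>0$, if
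$$(v(x)-v(x'))\cdot(x-x')\le-\kappa|x-x'|^2\qquad\text{for all }x,x'.$$
The following facts about $dX_t=v(X_t)dt+\sqrt\epsilon\,dW_t$ are standard consequences of synchronous coupling (Da Prato and Zabczyk, 1996; Cattiaux and Guillin, 2014).

**Theorem 2.1.** *Let $v$ be $\kappa$-contractive and $W$ a two-sided Brownian motion.*

1. *There is a unique stationary distribution $p$, and it has all moments. There is a stationary solution in which $X_t$ is a fixed function of the increments of $W$ before time $t$.*
2. *For Lipschitz $g$, $\operatorname{Var}_p(g)\le\frac{\epsilon}{2\kappa}E_p|\nabla g|^2$.*
3. *If $p'$ is stationary for another contractive drift $v'$ at the same $\epsilon$, then $d_W(p,p')\le\kappa^{-1}E_{p'}|v-v'|$.*

Solutions built from common Brownian motions are therefore jointly stationary. We repeatedly use that the Itô drift of a function of such a process has mean zero.

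### 2.3 Interventional SDEs

A shift $c\in\mathbb R^n$ changes the dynamics to
$$dX_t=(v(X_t)+c)\,dt+\sqrt\epsilon\,dW_t, \tag{1}$$
with stationary distribution $p_c$. We allow that only the first $d$ coordinates are observed.

## 3 Related Work

### 3.1 Identifiability from Stationary Data

Lorch et al. (2024) fit stationary diffusions to interventional data, and Zweig et al. (2025) bound the number of shifts that identify low-rank drifts. Later results treat linear systems with few interventions (Salehkaleybar, 2026) or non-Gaussian noise (Recke and Hansen, 2026). Schwank and Drton (2026) treat nonlinear drifts on a known graph, under a convexity condition on the density. These works recover a drift within an assumed class, whereas we ask which data the class can produce. Jiang et al. (2026) distinguish intrinsic bistability from hidden forcing, but use trajectories.

### 3.2 Bimodality without Bistability

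Monostable systems are known to be capable of bimodality. Mechanisms include multiplicative noise (Horsthemke and Lefever, 1984), dichotomous noise (Dybiec and Schimansky-Geier, 2007), persistent noise (Fodor et al., 2016) and a nonlinear response to a variable input (Kim and Sauro, 2012). Our constructions use the last two. The difficulty is to generate the input inside a system that is contractive as a whole and has isotropic white noise. We know of no earlier characterization of the attainable distributions, or bound in terms of rank.

### 3.3 Inequalities for Contractive Diffusions

Contractivity gives Poincaré and log-Sobolev inequalities (Cattiaux and Guillin, 2014). The resulting limits on clustering deteriorate polynomially in $\kappa$, while ours deteriorates logarithmically. The usual route to Brunn–Minkowski inequalities is unavailable, since diffusion semigroups with nonlinear drift do not preserve log-concavity (Kolesnikov, 2001).

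Our proofs borrow several ideas:

- Nonexpansive maps are nearly affine where they are nearly isometric (Zarantonello, 1971).
- Steering one solution onto another is the coupling of Arnaudon et al. (2006). Altschuler and Chewi (2024) use it to absorb accumulated errors.
- Stochastic control proves geometric inequalities (Borell, 2000; Lehec, 2013).
- Sensitivity to rotations of the noise is subadditive (Kindler and O'Donnell, 2012).
- Finite monotone data can be interpolated over a simplex (Debrunner and Flor, 1964).

## 4 Main Results

We use the drifts allowed by Assumption 4.4 of Zweig et al. (2025), with arbitrary rather than randomly sampled weights.

**Assumption 4.1.** The drift is $v(x)=A\sigma(Bx)-x+b$, where $A,B^T\in\mathbb R^{n\times r}$ have orthonormal columns and $\sigma$ acts elementwise. Each $\sigma_j$ is odd and $C^2$, satisfies $0<\tau\le\sigma_j'\le\gamma<1$, and has a bounded second derivative that is nonzero almost everywhere.

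We call such a drift an *admissible network* of rank $r$. It is $(1-\gamma)$-contractive and 2-Lipschitz. The vector $b$ is a baseline shift shared by all environments. Without it, oddness would make $p_0$ symmetric.

### 4.1 Unknown rank and noise

Two neurons already produce two modes.

**Proposition 4.2.** *There is an admissible network with $n=r=2$, a noise level, and a disc centered at the origin with the following property. In each of the half-discs $\{x_1>0\}$ and $\{x_1<0\}$, the stationary density takes a value larger than its maximum on the boundary of that half-disc.*

The example is a negative feedback loop with a dead zone. With hidden coordinates, almost no constraint on shape remains.

**Theorem 4.3.** *Let $c_1,\dots,c_k\in\mathbb R^d$ be distinct, and let $\mu_1,\dots,\mu_k$ be distributions on $\mathbb R^d$ with finite means $m_1,\dots,m_k$. The following are equivalent.*

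1. *$(c_i-c_l)\cdot(m_i-m_l)\ge0$ for all $i,l$.*
2. *For every $\delta>0$ there are an admissible network with $n>2r$, a noise level $\epsilon>0$ and a dose $\eta>0$ such that, for every $i$, the law of the first $d$ coordinates under the shift $\eta(c_i,0)$ is within $\delta$ of $\mu_i$ in $d_W$.*

The common dose $\eta$ accounts for the unit of time, which Assumption 4.1 fixes by setting the decay rate to one. For $k=1$ the first condition is empty, so every distribution with a finite mean can be approximated.

The construction has three parts. Long linear chains accumulate weak noise into slowly varying random labels. A fast block outputs the sample point selected by the current label. A very slow block infers the intervention from the average force it feels, and chooses which list of sample points is in use. Monotone means are what allow this last block to be contractive.

### 4.2 Known rank or noise

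Theorem 4.3 is free to choose both $r$ and $\epsilon$. To see what happens otherwise, we measure how cleanly a distribution separates.

A real random variable is *$\delta$-split*, at $y_0$ with width $w>0$, if each of
$$[y_0-2w,\,y_0-w],\qquad[y_0+w,\,y_0+2w]$$
has probability at least $1/3$ and their union has probability at least $1-\delta$.

**Midpoints of stationary solutions.** A log-concave distribution cannot be split with small $\delta$, because it gives mass to midpoints of likely points. A weaker form of this property holds for every contractive drift.

**Theorem 4.4.** *Let $v$ be $\kappa$-contractive on $\mathbb R^n$, let $W,W'$ be independent Brownian motions, and let $0\le\alpha\le\pi/2$. Let $X^\pm$ be the stationary solutions of (1) with shifts $c^\pm$ and noises $W\cos\alpha\pm W'\sin\alpha$. Put $\bar c=(c^++c^-)/2$ and*
$$\mathcal E=2n\sin^2\alpha+\frac{(c^+-c^-)\cdot(EX_0^+-EX_0^-)}{2\epsilon}.$$
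*For every $h>0$ there is a random vector $\tilde X$ on the same probability space with*
$$E\Big|\tilde X-\frac{X_0^++X_0^-}{2}\Big|^2\le\mathcal Eh^2,\qquad \mathrm{KL}\big(\mathrm{Law}(\tilde X)\,\|\,p_{\bar c}\big)\le\frac{\mathcal E}{2}\log\Big(1+\frac{\epsilon}{2\kappa h^2}\Big).$$

The quantity $\mathcal E$ does not involve $\kappa$. It measures the rate at which the drift draws the two solutions together, which in stationarity equals the rate at which noise and shifts push them apart.

Write $\ell_\gamma=\log\frac{17}{1-\gamma}$. Varying only the noise gives a bound in terms of rank.

**Theorem 4.5.**

1. *Let $X$ be stationary for an admissible network of rank $r$, with any $n$, noise level and shift. If $\theta\cdot X$ is $\delta$-split for some unit vector $\theta$, then*
$$\delta\ge\frac{1}{540\,r\,\ell_\gamma}.$$
2. *For every sufficiently large $r$ there is an admissible network of rank $r$, with $n=2r+1$ and $1-\gamma\ge r^{-23}$, whose first coordinate is $\delta$-split with $\delta\lesssim1/r$ at a suitable noise level.*

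Thus at $1-\gamma=r^{-23}$ the smallest possible $\delta$ has order between $1/(r\log r)$ and $1/r$. We have not optimized the exponent 23. For comparison, the Poincaré inequality gives only $\delta\gtrsim(1-\gamma)w^2/\epsilon$.

Varying only the shift removes the rank from the bound.

**Theorem 4.6.** *For an admissible network of any rank and a unit vector $\theta$, let $Y^-,Y^0,Y^+$ be the stationary values of $\theta\cdot X$ under the shifts $-a\theta,0,a\theta$. If all three are $\delta$-split with the same $y_0$ and $w$, then*
$$\big|P(Y^+>y_0)-P(Y^->y_0)\big|\le4\delta+\ell_\gamma\,\frac a\epsilon\,\big(EY^+-EY^-\big).$$

A weak shift therefore cannot move much mass between clusters unless there is already mass outside them. All proofs are in Appendix A.

## 5 Example: Multi-Well Landscapes

Consider the gradient drift $-\nabla V$ at noise level $\epsilon_0$, where $V$ grows superlinearly. Its interventional distributions are
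$$\mu_c(dy)\propto\exp\big(2(c\cdot y-V(y))/\epsilon_0\big)\,dy.$$

**Unknown rank and noise.** The mean of $\mu_c$ is the gradient of a convex function of $c$, so it is monotone. By Theorem 4.3, a contractive network imitates any finite set of these distributions to any accuracy, however many wells $V$ has.

**Known rank.** For $V(y)=(y^2-9)^2$ and small $\epsilon_0$, the distribution $\mu_0$ is $\delta$-split with $\delta\le e^{-1/\epsilon_0}$. By Theorem 4.5, matching this separation requires $r\ell_\gamma\ge e^{1/\epsilon_0}/540$.

**Known noise.** Fix $\gamma$, put $\zeta=1/(12\ell_\gamma)$, and shift the same double well by $\pm\zeta\epsilon_0$. As $\epsilon_0\to0$, the left side in Theorem 4.6 tends to $\tanh6\zeta$, while the right side tends to $\frac12\tanh6\zeta$. So for small $\epsilon_0$, these three environments exclude every admissible network with that $\gamma$ and the same ratio of shift to noise.

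## 6 Discussion

Our examples do not affect the theorems of Zweig et al. (2025), which concern a fixed network as $\epsilon\to0$. They use special weights and $\gamma$ close to one, and we make no claim about typical random weights. Theorem 4.3 gives no rate, and we report no numerical experiments.

We have not removed the factor $\ell_\gamma$. We conjecture that it is unnecessary in Theorem 4.5. At present both tests need a lower bound on $1-\gamma$, although they depend on it only logarithmically.

## 7 Conclusion

With hidden coordinates and unknown noise, shift interventions can test contractivity only through the monotonicity of the means. Clusters become evidence against it once the rank is bounded or the shifts are calibrated against the noise. In both cases the informative statistic is the mass outside the clusters.

## Appendix A: Proofs of Results

We build our examples in a simpler class and then convert them. A *circuit* is a drift
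$$f(x)=-Mx-\psi(x)+b\quad\text{on }\mathbb R^r,$$
where $x\cdot Mx\ge\kappa|x|^2$ for some $\kappa>0$, and $\psi$ is elementwise, odd, nondecreasing and Lipschitz. A circuit is $\kappa$-contractive.

**Lemma A.1.** *Let $L\ge1$ bound $\|M\|$ and the Lipschitz constant of $\psi$, and let $0<\eta\le\kappa/(4L^2)$. There is an admissible network of rank $r$ on $\mathbb R^{2r+1}$, with $1-\gamma=\eta\kappa/2$, that has the following property. If $X$ is stationary for the circuit with shift $c$ and noise $\epsilon$, then the first $r$ coordinates of the network, with shift $\eta(c,0)$ and noise $\eta\epsilon$, have a stationary law within*
$$4\eta L^2\kappa^{-1}\big(\sqrt r+E|X|\big)$$
*of the law of $X$ in $d_W$.*

*Proof.* Let $\psi_j^\eta$ be the convolution of $\psi_j$ with the $\mathcal N(0,\eta^2)$ density, plus $\eta\tanh$. It is odd, nondecreasing, $2L$-Lipschitz and within $2L\eta$ of $\psi_j$, and its second derivative is bounded. It is real analytic. It is not affine, because the convolution is entire and $\tanh$ is not. Hence its second derivative has isolated zeros.

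Put $\gamma=1-\eta\kappa/2$ and $K=(I-\eta M)/\gamma$. Then $\|K\|\le1$, because
$$\|I-\eta M\|^2\le1-2\eta\kappa+\eta^2L^2\le\gamma^2.$$
Take the baseline $\eta(b,0)$ and
$$A=\begin{pmatrix}K\\(I-K^TK)^{1/2}\\0\end{pmatrix},\qquad B=(I\;\;0\;\;0),\qquad\sigma(x)=\gamma\big(x-\eta\psi^\eta(x)\big).$$
Since $\gamma/2\le\sigma_j'\le\gamma$, the network is admissible.

Its first $r$ coordinates are autonomous. After time is sped up by $1/\eta$, they have noise $\epsilon$ and the $(\kappa/2)$-contractive drift
$$-Mx-\psi^\eta(x)+\eta M\psi^\eta(x)+b+c.$$
This differs from $f+c$ by at most $2\eta L^2(\sqrt r+|x|)$. Apply Theorem 2.1(3). ∎

We may also give the coordinates masses. For a positive diagonal matrix $\mathsf m$, the system
$$\mathsf m\,dX=(f(X)+c)\,dt+\sqrt{\epsilon\,\mathsf m}\,dW \tag{2}$$
is a circuit with noise $\epsilon$ in the variable $\mathsf m^{1/2}X$. Coordinates of mass one, and shifts on them, are unchanged.

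### Proof of Proposition 4.2

Let $\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $\psi(x)=(\operatorname{sign}(x_1)(|x_1|-1)_+,\,0)$. With $\psi^\eta$ as above, define
$$v_0(x)=\Omega x-\psi(x),\qquad v_\eta(x)=\eta^{-1}\Big[(1-\eta^2)\,e^{\eta\Omega}\big(x-\eta\psi^\eta(x)\big)-x\Big].$$
For small $\eta>0$, the field $\eta v_\eta$ is admissible with $A=e^{\eta\Omega}$ and $B=I$. At noise $\eta$, it has the same stationary density $q_\eta$ as $v_\eta$ has at noise one.

The fields $v_\eta$ are uniformly Lipschitz, and $|v_\eta-v_0|\lesssim\eta(1+|x|)$. Moreover, $v_0$ is a bounded perturbation of the linear field with Hurwitz matrix $\Omega-e_1e_1^T$. One quadratic Lyapunov function therefore works for all small $\eta\ge0$. So the $q_\eta$ exist, are unique and have uniformly bounded second moments. They solve
$$\tfrac12\Delta q_\eta-v_\eta\cdot\nabla q_\eta-(\nabla\cdot v_\eta)\,q_\eta=0.$$

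By interior elliptic estimates and uniqueness, $q_\eta\to q_0$ locally uniformly. The local maximum estimate (Gilbarg and Trudinger, 2001, Theorem 9.20) bounds $q_0(x)$ by a constant times its average over the ball of radius $1/(1+|x|)$ around $x$. Hence
$$q_0(x)\lesssim(1+|x|)^2\int_{|x'|\ge|x|-1}q_0(x')\,dx'\longrightarrow0\quad\text{as }|x|\to\infty.$$

On the strip $|x_1|<1$ we have $\nabla\cdot v_0=0$. If $q_0$ attained its global maximum there, the strong maximum principle would make it a positive constant on the whole strip. This contradicts its decay.

Since $q_0$ is even, it therefore attains its maximum on both sides of the strip. On the line $x_1=0$ and on a large circle, it stays below that maximum by a fixed margin. Uniform convergence on the disc gives the claim for small $\eta>0$. ∎

### Proof of Theorem 4.3

**Necessity.** Drive the solutions under two shifts $c,c'$ with the same noise. Stationarity of $|X-X'|^2$ gives
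$$(c-c')\cdot E(X-X')=-E\big[(v(X)-v(X'))\cdot(X-X')\big]\ge0.$$
For shifts on the observed coordinates, this involves only the observed means. It passes to $d_W$ limits.

**Sufficiency.** Translate each $\mu_i$ by $tc_i$ for a small $t>0$, which makes the inequalities strict for $i\ne l$. After a further small change, we may assume that each $\mu_i$ is uniform on a list $y_{i1},\dots,y_{iJ}$, with repetitions allowed.

By Lemma A.1, it suffices to construct a system of the form (2) whose observed coordinates have mass one. We use a parameter $\beta\to\infty$. Constants may depend on the lists and shifts, and $C_\beta$ may also depend on $\beta$.

*Step 1: the random labels.* Let $M_0$ be the $N\times N$ matrix with $1$ on the diagonal and $-1$ just below it. Then
$$u\cdot M_0u=\tfrac12\Big(u_1^2+u_N^2+\sum_{q=2}^N(u_q-u_{q-1})^2\Big).$$
For $dU=-M_0U\,dt+dW$, the stationary variance of $U_q$ is
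$$V_q=\sum_{s<q}\int_0^\infty\Big(\frac{e^{-t}t^s}{s!}\Big)^2dt=\sum_{s<q}\binom{2s}{s}2^{-2s-1},$$
which increases to infinity with $q$.

Put $\chi=2k\beta^3$, and choose $N\ge2$ so that $\epsilon:=\chi/V_N\le1/\beta$. Take $J$ independent chains $U^1,\dots,U^J$ with force $-\chi M_0U^j$ and mass $\chi/\omega$, where $\omega>0$ is chosen below. Explicitly,
$$dU^j=-\omega M_0U^j\,dt+\sqrt{\omega/V_N}\,dW^j.$$
At any fixed time, the outputs $G_j=U_N^j$ are independent standard Gaussians. The label $j^*=\arg\max_jG_j$ is uniform.

*Step 2: the remaining coordinates.* Let $z=(y,\lambda,\nu)\in\mathbb R^d\times\mathbb R^{k\times J}\times\mathbb R^k$, where $y$ is observed. Define the convex function
$$\Phi(z)=\frac{\beta^4}{2}\Big[\Big|y-\sum_{l,j}\lambda_{lj}y_{lj}\Big|^2+\sum_l\Big(\nu_l-\sum_j\lambda_{lj}\Big)^2+\Big(1-\sum_{l,j}\lambda_{lj}\Big)^2+\sum_{l,j}\operatorname{dist}(\lambda_{lj},[0,1])^2\Big].$$
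Its zero set $\mathcal C$ is a fixed compact polytope. Let $\bar z=(\bar y,\bar\lambda,\bar\nu)$ be the projection of $z$ onto $\mathcal C$, and let $\rho=|z-\bar z|$. The distance to a nonempty polyhedron is at most a constant times the violation of its constraints (Hoffman, 1952). So $\Phi\ge a_0\beta^4\rho^2$ for a constant $a_0>0$.

Define the skew-symmetric matrix $S_{il}=\frac12(c_i+c_l)\cdot(m_i-m_l)$. In environment $i$, the force on $z$, including the shift, is
$$-\nabla\Phi(z)-z/\beta+F,\qquad F=\big(c_i,\;(\beta G_j)_{l,j},\;-S\nu\big).$$
The coordinates $y$ and $\lambda$ have mass one, and $\nu$ has mass $R$, chosen last.

This is a system of the form (2). Its only nonlinear terms are odd, nondecreasing functions of $\lambda_{lj}-\frac12$, which we take as coordinates. The quadratic form of its linear part is at least
$$\frac{|z|^2}{\beta}+\chi\sum_jU^j\cdot M_0U^j-\beta\sum_{l,j}\lambda_{lj}G_j\;\ge\;\frac{|z|^2}{2\beta}+\frac\chi2\sum_jU^j\cdot M_0U^j,$$
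which is positive definite. Here we used $\beta\lambda G\le\lambda^2/(2\beta)+\beta^3G^2/2$ and $U^j\cdot M_0U^j\ge G_j^2/2$.

*Step 3: an energy inequality.* Fix $i$, and let $s_j=e^{\beta^2G_j}/\sum_{j'}e^{\beta^2G_{j'}}$. Then $Es_j=1/J$ and $\sum_js_jG_j\ge G_{j^*}-\beta^{-2}\log J$. Define $\tilde z\in\mathcal C$ by
$$\tilde y=\sum_js_jy_{ij},\qquad\tilde\lambda_{lj}=\mathbf 1_{l=i}\,s_j,\qquad\tilde\nu=e_i.$$
Apply Itô's formula in stationarity to $H=\frac12|y-\tilde y|^2+\frac12|\lambda-\tilde\lambda|^2+\frac R2|\nu-e_i|^2$. With $\mathcal L_U$ the generator of the chains,
$$0=E\big[(z-\tilde z)\cdot(-\nabla\Phi-z/\beta+F)\big]+\frac\epsilon2(d+kJ+k)+E[\mathcal L_UH].$$

We bound the terms in turn.

- The function $H$ depends on the chains only through $G$. Its first two derivatives in $G$ are at most $C_\beta(1+\rho)$, independently of $R$. So $E|\mathcal L_UH|\le C_\beta\,\omega\,(1+E\rho^2)$. Choose $\omega$ with $C_\beta\omega\le1/\beta$.
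- Convexity gives $(z-\tilde z)\cdot\nabla\Phi(z)\ge\Phi(z)\ge a_0\beta^4\rho^2$.
- We have $-(z-\tilde z)\cdot z/\beta\le|\tilde z|^2/(4\beta)$.
- Since $S$ is skew-symmetric,
$$(z-\tilde z)\cdot F=c_i\cdot(y-\tilde y)+\beta\Big(\sum_{l,j}\lambda_{lj}G_j-\sum_js_jG_j\Big)+(S\nu)_i.$$
This is affine in $z$. Replacing $z$ by $\bar z$ changes it by at most
$$C\beta(1+|G|)\rho\le\tfrac{a_0}{2}\beta^4\rho^2+C'(1+|G|)^2/\beta^2.$$

Since $E\tilde y=m_i$, we obtain, for large $\beta$ and uniformly in $R$,
$$\frac{a_0}{4}\beta^4E\rho^2+\beta\,E\Big[G_{j^*}-\sum_{l,j}\bar\lambda_{lj}G_j\Big]\le c_i\cdot(E\bar y-m_i)+\sum_lS_{il}E\bar\nu_l+o(1). \tag{3}$$

Both terms on the left are nonnegative, and the right side is bounded. Hence $E\rho^2\to0$, and the bracket tends to zero in mean. The gap between the two largest $G_j$ is almost surely positive, with a law independent of $\beta$. So $\sum_l\sum_{j\ne j^*}\bar\lambda_{lj}\to0$ in probability, and by boundedness
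$$E\Big|\bar y-\sum_l\bar\nu_l\,y_{lj^*}\Big|\to0. \tag{4}$$

*Step 4: the slow block.* The chains form an autonomous stable Gaussian process. We can therefore choose $t$, independently of $R$, so that for every $j$
$$E\big|P(j_t^*=j\mid\text{the past up to time }0)-1/J\big|\le1/\beta.$$
The bound on $E\rho^2$ gives $E|\nu_t-\nu_0|\le C_\beta t/R+\sqrt{k\epsilon t/R}$. Choose $R$ so that this is at most $1/\beta$ in all $k$ environments. Then
$$E[\bar\nu_{l,t}\mathbf 1_{j_t^*=j}]=E[\bar\nu_{l,0}\mathbf 1_{j_t^*=j}]+o(1)=E\bar\nu_l/J+o(1).$$
By (4), $E\bar y=\sum_lE\bar\nu_l\,m_l+o(1)$. The right side of (3) thus equals
$$\sum_lE\bar\nu_l\,\big[c_i\cdot(m_l-m_i)+S_{il}\big]+o(1)=-\frac12\sum_lE\bar\nu_l\,(c_i-c_l)\cdot(m_i-m_l)+o(1).$$
It is nonnegative, so strict monotonicity forces $E\bar\nu_l\to0$ for $l\ne i$. Together with (4) and $E\rho\to0$, this gives $E|y-y_{ij^*}|\to0$. The law of $y_{ij^*}$ is $\mu_i$. ∎

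### Proof of Theorem 4.4

Write
$$\bar X=\frac{X^++X^-}{2},\qquad\bar v=\frac{v(X^+)+v(X^-)}{2},\qquad D=-\big(v(X^+)-v(X^-)\big)\cdot(X^+-X^-).$$
The noise in $X^+-X^-$ is $2\sqrt\epsilon\sin\alpha\,dW'$. Stationarity of $|X^+-X^-|^2$ therefore gives
$$ED=2n\epsilon\sin^2\alpha+(c^+-c^-)\cdot(EX_0^+-EX_0^-). \tag{5}$$
For any $x$, average the contraction inequalities for the pairs $(x,X^+)$ and $(x,X^-)$. This gives
$$(v(x)-\bar v)\cdot(x-\bar X)\le D/4-\kappa|x-\bar X|^2. \tag{6}$$

For a bounded deterministic $g(t)\ge0$, consider
$$d\tilde X_t=\big(v(\tilde X_t)+\bar c-g(t)Z_t\big)dt+\sqrt\epsilon\,dW_t,\qquad Z_t=\tilde X_t-\bar X_t.$$
Then
$$dZ=\big(v(\tilde X)-\bar v-gZ\big)dt+\sqrt\epsilon\,(1-\cos\alpha)\,dW.$$
By (5), (6) and $1-\cos\alpha\le\sin\alpha$, the function $\phi(t)=E|Z_t|^2$ satisfies
$$\phi'\le\epsilon\mathcal E-2(\kappa+g)\phi. \tag{7}$$

Let $t_1=1/(2\kappa)$ and $t_0=h^2/\epsilon$. Until time $-t_1$, take $g=0$ and let $\tilde X_t$ be the stationary solution. Then $\tilde X_{-t_1}\sim p_{\bar c}$. Also $\phi$ is constant up to that time, so (7) gives $\phi(-t_1)\le\epsilon\mathcal Et_1$.

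On $[-t_1,0]$, take $g(t)=1/(t_0-t)$. The function $\epsilon\mathcal E(t_0-t)$ solves $\phi'=\epsilon\mathcal E-2g\phi$ and dominates $\phi$ at time $-t_1$. By comparison,
$$\phi(t)\le\epsilon\mathcal E(t_0-t).$$
At $t=0$ this is the first claim, with $\tilde X=\tilde X_0$.

On $[-t_1,0]$, the process $\tilde X_t$ solves (1) with shift $\bar c$ and driving path $W-\epsilon^{-1/2}\int gZ\,dt$. A Brownian motion with adapted drift $u$ has relative entropy at most $\frac12E\int|u|^2dt$ with respect to Wiener measure (Lehec, 2013). Apply this conditionally on the past at time $-t_1$, and then apply the solution map of (1). Since relative entropy decreases under maps and $p_{\bar c}$ is stationary,
$$\mathrm{KL}\big(\mathrm{Law}(\tilde X_0)\,\|\,p_{\bar c}\big)\le\frac1{2\epsilon}\int_{-t_1}^0g^2\phi\,dt\le\frac{\mathcal E}{2}\log\Big(1+\frac{t_1}{t_0}\Big).\qquad∎$$

### Proof of Theorem 4.5(1) and Theorem 4.6

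Both follow from one lemma.

**Lemma A.2.** *In Theorem 4.4, suppose $v$ is 2-Lipschitz and $\kappa=1-\gamma\le1$. Suppose that, for a unit vector $\theta$, the variable $\theta\cdot X$ is $\delta$-split under each of $p_{c^+},p_{c^-},p_{\bar c}$, with the same $y_0$ and $w$. Let $O$ be the event that exactly one of $\theta\cdot X_0^\pm$ exceeds $y_0$. Then*
$$P(O)\le4\delta+\ell_\gamma\mathcal E.$$

*Proof.* Take $h=w/2$, and let $I=(y_0-w,y_0+w)$. If $O$ occurs and both points lie in the clusters, then $|\theta\cdot\bar X_0-y_0|\le w/2$. By Markov's inequality, $P(|\tilde X-\bar X_0|\ge w/2)\le\mathcal E$. Hence
$$P(\theta\cdot\tilde X\in I)\ge P(O)-2\delta-\mathcal E.$$
Now apply the entropy inequality $E_\mu g\le\mathrm{KL}(\mu\|p)+\log E_pe^g$ with $p=p_{\bar c}$ and $g(x)=\mathbf 1_{\theta\cdot x\in I}$. Since $\log(1+(e-1)\delta)\le2\delta$,
$$P(\theta\cdot\tilde X\in I)\le\frac{\mathcal E}{2}\log\Big(1+\frac{2\epsilon}{\kappa w^2}\Big)+2\delta.$$

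It remains to bound $w$ from below. Under $p_{\bar c}$, the variable $\theta\cdot(v(X)+\bar c)$ has mean zero. By Theorem 2.1(2), its variance is at most $2\epsilon/\kappa$. Choose $\varphi$ so that $\varphi''$ is the indicator of the right cluster and $|\varphi'|\le w/2$. Stationarity of $\varphi(\theta\cdot X)$ gives
$$\frac\epsilon2\cdot\frac13\le\frac w2\sqrt{2\epsilon/\kappa},$$
so $2\epsilon/(\kappa w^2)\le36/\kappa^2$. Finally, $1+\frac12\log(1+36/\kappa^2)\le\log(17/\kappa)$. ∎

*Proof of Theorem 4.6.* Take $\alpha=0$ and $c^\pm=\pm a\theta$. Then $\mathcal E=a(EY^+-EY^-)/\epsilon$, and $P(O)\ge|P(Y^+>y_0)-P(Y^->y_0)|$. ∎

*Proof of Theorem 4.5(1).* Project $X$ onto the span of $\theta$ and the columns of $A$ and $B^T$. The projection solves an autonomous SDE with a 2-Lipschitz, $(1-\gamma)$-contractive drift. We may therefore assume $n\le2r+1\le3r$.

Take $c^+=c^-$ equal to the given shift, and $\alpha=\pi/(4K)$ for a positive integer $K$. Consider the stationary solutions driven by
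$$W\cos(2j\alpha)+W'\sin(2j\alpha),\qquad j=0,\dots,K.$$
Each consecutive pair has the law of $(X^-,X^+)$. The first and last solutions are independent, so at time $0$ they lie on opposite sides of $y_0$ in direction $\theta$ with probability at least $2\cdot\frac13\cdot\frac23$. A union bound and Lemma A.2 give
$$\frac4{9K}\le P(O)\le4\delta+\frac{2n\ell_\gamma}{K^2}.$$
Choose $K=\lceil9n\ell_\gamma\rceil\le10n\ell_\gamma$. Then $\delta\ge1/(18K)\ge1/(540\,r\,\ell_\gamma)$. ∎

### Proof of Theorem 4.5(2)

We couple one coordinate, confined between soft walls, to many almost undamped oscillators. The noise energy they collect presses that coordinate against the walls.

*Step 1: the circuit.* Put
$$N=\lfloor r/2\rfloor,\qquad a=N^{-2},\qquad t_1=a^{-2},\qquad\kappa=N^{-7}.$$
Let $\Omega$ be skew-symmetric on $\mathbb R^{r-1}$, with rotation blocks of frequencies $2\pi j/t_1$ for $1\le j<N$, and zero on the remaining coordinates. Choose a unit vector $u$ with squared length $2(N-j)/N^2$ in block $j$ and $1/N$ in $\ker\Omega$. Then $e^{t_1\Omega}=I$, and
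$$F(t):=u\cdot e^{t\Omega}u=\frac1{N^2}\Big|\sum_{j=0}^{N-1}e^{2\pi\mathrm ijt/t_1}\Big|^2\ge0,\qquad\int_0^{t_1}F(t)\,dt=\frac{t_1}{N}.$$

Let $\psi(y)=N^2\operatorname{sign}(y)(|y|-3)_+$ and $T=a\,u\cdot U$. Consider the stationary circuit $X=(Y,U)$ given by
$$dY=\big(T-\psi(Y)-\kappa Y\big)dt+dW,\qquad dU=\big(\Omega U-aYu-\kappa U\big)dt+dW'.$$
Stationarity of $|X|^2$ gives $E[Y\psi(Y)]+\kappa E|X|^2=r/2$. Hence
$$E(|Y|-3)_+\lesssim1/N,\qquad E|X|\lesssim N^4. \tag{8}$$

*Step 2: the force $T$ is rarely small.* Variation of constants over one period gives $T_{t_1}=T_0+\xi+R$. Here $\xi\sim\mathcal N(0,1)$ is independent of $T_0$, and
$$R=-a^2\int_0^{t_1}F(t_1-t)\,Y_t\,dt-a\kappa\int_0^{t_1}u\cdot e^{(t_1-t)\Omega}U_t\,dt.$$
By (8), $E|R|\le E|Y|/N+\kappa a^{-1}E|U|\lesssim1/N$. Since $T_{t_1}$ and $T_0$ have the same law, for every $s\in\mathbb R$,
$$E|T_0-s+\xi|-E|T_0-s|\le E|R|\lesssim1/N.$$
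The function $x\mapsto E|x+\xi|-|x|$ is nonnegative, and it is bounded away from zero on $[-1,1]$. So $P(|T_0-s|\le1)\lesssim1/N$ for all $s$. Summing over intervals,
$$Ee^{-|T_0|/2}\lesssim1/N. \tag{9}$$

*Step 3: $Y$ follows the sign of $T$.* Since $\|\Omega\|\le2\pi N^{-3}$, (8) gives
$$E\sup_{0\le t\le1}|T_t-T_0|\le a(\|\Omega\|+\kappa)E|U|+a^2E|Y|+2a\lesssim1/N.$$
Outside an event of probability $O(1/N)$, we therefore have
$$|T_0|\ge4,\qquad|Y_0|\le\tfrac72,\qquad\sup_{0\le t\le1}|T_t-T_0|\le1.$$

Assume these hold, and by symmetry that $T_0\ge4$. During $[0,1]$, the drift of $Y$ is at least $T_0/2$ whenever $Y\le3$. If $Y_1<5/2$, there are two cases.

- The path is at least $3$ at some time in $[0,1]$. At the last such time $s$, we get $W_1-W_s\le-\frac12-\frac{T_0}{2}(1-s)$.
- The path stays below $3$. Then $W_1-W_0\le6-T_0/2$.

These increments are independent of $T_0$. Given $T_0$, the first inequality holds for some $s$ with probability at most $e^{-T_0/2}$, by the hitting bound for Brownian motion with drift, applied in reversed time. The second has probability $O(e^{-T_0/2})$. Using (8), (9) and stationarity,
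$$P\big(\tfrac52\le|Y|\le\tfrac72\big)\ge1-O(1/N).$$

*Step 4: conversion.* Apply Lemma A.1 with $L=N^2$ and $\eta=N^{-16}$. By (8), the error in $d_W$ is $O(\eta N^{15})=O(1/N)$, and $1-\gamma=N^{-23}/2\ge r^{-23}$.

By Markov's inequality, the first coordinate of the network lies in $[-4,-2]\cup[2,4]$ with probability $1-O(1/r)$. The drift is odd, so the two intervals have equal mass. For large $r$, this coordinate is therefore $O(1/r)$-split at $0$ with width $2$. ∎
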